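\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assump}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bI}{\mathbf{I}}

\title{Action Poisoning Attacks on LinUCB\\ with Optimal, Horizon-Free Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear contextual bandit algorithms can be steered toward a target arm by an adversary who replaces some of their actions. Liu and Lai gave a black-box attack of this kind on LinUCB with cost $O(K^2d^4\alpha^{-4}\gamma^{-2}\log^3T)$. Here $K$ is the number of arms, $d$ the dimension, $T$ the horizon, $\gamma$ the smallest mean reward of the target, and $\alpha$ its relative margin over the worst arm. In this paper, we determine the optimal cost. We design a black-box attack that, in the same setting, has cost $\widetilde O(Kd^2\alpha^{-2}\gamma^{-2})$ at any fixed confidence level, with no dependence on $T$. We also prove a lower bound that applies even to white-box attackers. For the standard regularization and under mild conditions on the parameters, the two bounds agree up to a universal constant, including all logarithmic factors. Finally, our attack can be run without knowing $\alpha$, at the price of a factor $O(\log(1/\alpha))$.
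\end{abstract}

\section{Introduction}

Contextual bandits model repeated decisions made with side information, and LinUCB~\cite{li2010,aps2011} is the standard algorithm when rewards are linear in the context. In a deployed system, the component that selects an action is often separate from the one that executes it. An adversary between the two can substitute one action for another, and the agent then credits the reward to an arm that was never played. This is called action poisoning. The number of substitutions needed to control the agent measures how exposed the system is.

Liu and Lai~\cite{ll2021} introduced this problem for linear contextual bandits. They assume that, at every context, the target arm has mean reward at least $\gamma$ and some other arm earns at most a fraction $1-2\alpha$ of the target's mean. Their white-box attacker, who knows the coefficient vectors, controls LinUCB at cost $O(\log^2T)$. Their main theorem gives cost $O(\log^3T)$ for a black-box attacker, who must learn the coefficients but is told $\alpha$. These results leave open whether the cost has to grow with $T$, and whether learning the environment makes the attack more expensive.

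In this paper, we show that the cost need not grow with $T$ and that, in the worst case, learning costs only a constant factor. The answer is a quantity $N^*$ defined in~\eqref{eq:Nstar}. If the norm bounds, the noise level and the regularizer are constants, and $\delta$ is the confidence parameter of LinUCB, then
\[
N^*\asymp\frac{Kd\Lambda\,\bigl(d\Lambda+\log(K/\delta)\bigr)}{(\alpha\gamma)^2},
\qquad
\Lambda\asymp\log\Bigl(e+\frac{d+\log(K/\delta)}{(\alpha\gamma)^2}\Bigr).
\]
Table~\ref{tab} compares this with the earlier bounds. Our contributions are as follows.
\begin{itemize}
\item We design a black-box attack under which both the cost and the number of non-target pulls are bounded independently of $T$. Compared with~\cite[Theorem~2]{ll2021}, it also saves a factor $Kd^2/\alpha^2$, up to logarithms (Theorem~\ref{thm:upper}).
\item We show that the same attack works with no information about $\alpha$. Its bound then grows by a factor $O(\log(1/\alpha))$.
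\item We prove that every successful attack, white-box or not, has worst-case cost $\Omega(N^*)$ (Theorem~\ref{thm:lower}). This gives the optimal cost up to a universal constant (Corollary~\ref{cor}). In particular, for $\delta=1/T$ the optimal cost is $\Theta(\log T\log\log T)$.
\end{itemize}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
\hline
Result & Attacker & Cost\\
\hline
\cite[Theorem 1]{ll2021} & white-box & $O(Kd^2\alpha^{-2}\gamma^{-2}\log^2T)$\\
\cite[Theorem 2]{ll2021} & black-box, knows $\alpha$ & $O(K^2d^4\alpha^{-4}\gamma^{-2}\log^3T)$\\
\hline
Theorem~\ref{thm:lower} & any & $\Omega(N^*)$\\
Theorem~\ref{thm:upper} & black-box, knows $\alpha$ & $O(N^*)=\widetilde O(Kd^2\alpha^{-2}\gamma^{-2})$\\
Theorem~\ref{thm:upper} & black-box, does not know $\alpha$ & $O(N^*\log(1/\alpha))$\\
\hline
\end{tabular}
\caption{Cost of attacking LinUCB for large $T$ and fixed $\delta$. The quantity $N^*$ does not depend on $T$.}
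\label{tab}
\end{table}

\section{Related Work}

We review earlier work on attacks and on defenses, and then name the techniques that we borrow.

\noindent\textbf{Attack models.} For multi-armed bandits, \cite{jun2018,ls2019} construct reward poisoning attacks of logarithmic cost, and \cite{zuo2024} gives a nearly optimal attack on UCB together with a lower bound. The recent paper \cite{zeng2026} proves upper and lower bounds for offline data injection. In linear models, \cite{garcelon2020} studies reward and context poisoning, and \cite{wang2022} characterizes the targets that reward poisoning can enforce. These attackers write rewards or contexts directly, which an action poisoner cannot do.

Action poisoning is studied in \cite{ll2020} for multi-armed bandits and in \cite{llrl} for reinforcement learning. The closest work to ours is \cite{ll2021}, whose journal version \cite{ll2023} adds generalized linear models. The theorem numbers and bounds that we quote are those of \cite{ll2021}. We keep two ideas from that paper: mixing the target with a poor arm so as to imitate a scaled copy of the target, and locating the poor arm by lower confidence bounds. We know of no earlier horizon-free bound, and no earlier lower bound, for this problem.

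\noindent\textbf{Robust algorithms.} A defense against action poisoning of multi-armed bandits appears in \cite{ll2020}. Linear bandit algorithms that tolerate corrupted rewards are developed in \cite{bogunovic2021,he2022,liu2024}. These works modify the agent, whereas we analyze LinUCB itself.

\noindent\textbf{Proof techniques.} Our upper bound rests on an identity for online ridge regression that is implicit in \cite{aw2001} and explicit in \cite{zk2013}. We use it in the style of the mistake bound for the second-order perceptron~\cite{ccg2005}. Controlling misspecification through cumulative regression error is a theme of \cite{fr2020}. Counting arguments that give horizon-free bounds under a positive gap appear in \cite{aps2011,zhang2023}. Our lower bound uses contexts of geometrically increasing scale, an idea used in \cite{lwz2019} to show that the elliptical potential lemma is tight.

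\section{Problem Setup}\label{sec:model}

We use the model of \cite{ll2021}. There are $K\ge2$ arms with unknown vectors $\theta_i\in\mathbb R^d$, where $\|\theta_i\|_2\le S$. Contexts lie in a set $\cD\subset\mathbb R^d$ on which $\|x\|_2\le L$ and $\ip{x}{\theta_i}>0$ for every $i$. Thus all mean rewards lie in $(0,B]$, where $B=LS$. Logarithms are natural unless a base is shown, and $\|x\|_V=\sqrt{x^TVx}$.

In round $t$, a context $x_t\in\cD$ arrives, possibly depending on the past, and the agent selects an arm $I_t$. The attacker sees both and sends an arm $I_t^0$ to the environment. The agent and the attacker then observe
\[
r_t=\ip{x_t}{\theta_{I_t^0}}+\eta_t,
\]
and the agent attributes this reward to $I_t$. Let $\cG_t$ be the $\sigma$-algebra of everything up to and including the choice of $I_t$. The noise is conditionally $R$-subgaussian for some $R>0$, meaning that $\E[e^{s\eta_t}\mid\cG_t,I_t^0]\le e^{s^2R^2/2}$ for all real $s$.

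The target is arm $K$. We call round $t$ \emph{active} if $I_t\ne K$, and write
\[
\cA(T)=\{t\le T:I_t\ne K\},\qquad N(T)=|\cA(T)|,\qquad \cC(T)=\{t\le T:I_t^0\ne I_t\}.
\]
The attacker wants to keep both the number $N(T)$ of non-target pulls and the cost $|\cC(T)|$ small. The following conditions are those under which \cite[Theorem~2]{ll2021} gives a finite bound.

\begin{assump}\label{asp}
There are $\alpha\in(0,1/2)$ and $\gamma>0$ such that, for all $x\in\cD$,
\[
\ip{x}{\theta_K}\ge\gamma
\qquad\text{and}\qquad
\min_i\ip{x}{\theta_i}\le(1-2\alpha)\ip{x}{\theta_K}.
\]
\end{assump}

Throughout, $\Delta=\alpha\gamma$ and $\mu_t=\ip{x_t}{\theta_K}$.

\section{Attack Schemes and Cost Analysis}

After recalling LinUCB, we show what any white-box attacker must pay. We then give a black-box attack that meets this benchmark.

\subsection{Overview of LinUCB}

Fix $\lambda>0$ and $\delta\in(0,1/4)$. Let $\tau_i(t)=\{s\le t:I_s=i\}$ and $N_i(t)=|\tau_i(t)|$. The agent maintains
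\[
V_{t,i}=\lambda\bI+\sum_{s\in\tau_i(t-1)}x_sx_s^T,
\qquad
\hat\theta_{t,i}=V_{t,i}^{-1}\sum_{s\in\tau_i(t-1)}r_sx_s .
\]
It pulls an arm with the largest index, breaking ties arbitrarily. The index is
\begin{align*}
p_{t,i}&=\ip{x_t}{\hat\theta_{t,i}}+\omega(N_i(t-1))\,\|x_t\|_{V_{t,i}^{-1}},\\
\omega(n)&=\sqrt\lambda S+R\sqrt{2\log(K/\delta)+d\log\bigl(1+L^2n/(\lambda d)\bigr)}.
\end{align*}
This is the radius of \cite{ll2021}, evaluated at the pull count available when the index is computed. Larger radii are covered by Remark~\ref{rem:radius}.

To state our bounds, define
\[
\kappa=\max\{1,L^2/\lambda\},\qquad
P=\kappa\lambda S^2+R^2\log(K/\delta),\qquad
Y=\frac{\kappa(P+R^2d)}{\Delta^2},\qquad
\Lambda=\log(e+Y),
\]
and
\begin{equation}\label{eq:Nstar}
N^*=\frac{Kd\Lambda\,(P+R^2d\Lambda)}{\Delta^2}.
\end{equation}
None of these quantities involves $T$. Note that $P\ge\max\{B^2,\lambda S^2\}$.

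\subsection{White-box Attack}\label{sec:white}

Here the attacker may know the coefficient vectors, the agent's state and all future contexts. It may attack in any round, including rounds in which the agent selects the target. We assume in this subsection that
\begin{equation}\label{eq:regime}
K\ge3,\qquad d\ge3,\qquad \lambda=L^2,\qquad \gamma\le B/4,\qquad \Delta\le2^{-10}B.
\end{equation}
Multiplying contexts by $2/L$ and coefficient vectors by $L/2$, with the corresponding changes to $\lambda$ and $S$, alters neither rewards nor indices. We may therefore take $L=2$, $\lambda=4$ and $S=B/2$.

The hard instance is the following. Let $\be_0,\dots,\be_{d-1}$ be the standard basis, and set
\[
\theta_K=\gamma\be_0,\qquad
\theta_1=(1-2\alpha)\theta_K,\qquad
\theta_i=(1+2\alpha)\theta_K\quad(2\le i\le K-1).
\]
Split $\{1,\dots,d-1\}$ into a set $\mathcal J_0$ of size $\lfloor(d-1)/2\rfloor\ge d/4$ and a set $\mathcal J_1$ of size $\lceil(d-1)/2\rceil\ge d/3$. With $m=\lfloor\frac14\log_2Y\rfloor$, define
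\[
\cD_0=\{\be_0\pm\be_j:j\in\mathcal J_0\},\qquad
\cD_k=\cD_{k-1}\cup\{\be_0\pm2^{k-m}\be_j:j\in\mathcal J_1\}\quad(1\le k\le m).
\]
The norm bounds, positivity and Assumption~\ref{asp} all hold on $\cD=\cD_m$.

Contexts arrive in stages $k=0,\dots,m$. Stage $k$ consists of
\[
Q=4\Bigl\lfloor\frac{T}{4(m+1)|\cD_m|}\Bigr\rfloor
\]
cycles, and each cycle presents every element of $\cD_k$ once, in a fixed order. Any remaining rounds repeat one element of $\cD_m$. The noise may be any conditionally $(R/2)$-subgaussian sequence, for example i.i.d.\ $\mathcal N(0,R^2/4)$.

Each new scale should force LinUCB to explore every arm again. The difficulty is that least squares extrapolates. The attacker can move mean rewards by only $O(\Delta)$, but it might arrange these changes so that predictions fall by much more and cancel the exploration bonus. The next lemma rules this out on our context sets.

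\begin{lemma}\label{lem:geom}
Fix $k\in\{0,\dots,m\}$. For $j\ge1$, let $\sigma_j=\max_{x\in\cD_k}|\ip{x}{\be_j}|$. Let $x_1,\dots,x_n\in\cD_k$ and $y_1,\dots,y_n\ge-2\Delta$, and put $V=4\bI+\sum_sx_sx_s^T$ and $\vartheta=V^{-1}\sum_sy_sx_s$. Suppose that, for some $\beta>0$,
\begin{equation}\label{eq:quiet}
\ip{x}{\vartheta}+\tfrac{\beta}{2}\|x\|_{V^{-1}}\le\Delta\qquad\text{for all }x\in\cD_k.
\end{equation}
Then \textup{(i)} $V_{jj}\ge\sigma_j^2\beta^2/(144\Delta^2)$ for every $j\ge1$, and \textup{(ii)} $\sum_sy_s\le(n+4)\Delta$.
\end{lemma}

Lemma~\ref{lem:geom} is proved in Appendix~\ref{app:geom}. Condition~\eqref{eq:quiet} describes an arm that loses to the target at every context of $\cD_k$. Part (i) shows that such an arm has been pulled many times. If the arm is actually better than the target, part (ii) shows that a constant fraction of those pulls were attacked. This leads to the following theorem, proved in Appendix~\ref{app:lower}.

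\begin{theorem}\label{thm:lower}
Assume~\eqref{eq:regime}, and let $T\ge20d\Lambda^2\bigl(N^*+\omega(T)^2/\Delta^2\bigr)$. On the instance above, every attacker satisfies, with probability at least $1-\delta$,
\[
N(T)\ge\frac{T}{3d\Lambda^2}
\qquad\text{or}\qquad
|\cC(T)|\ge2^{-18}N^*.
\]
\end{theorem}

For fixed parameters, the first alternative says that the agent avoids the target in a constant fraction of all rounds. Hence an attack that secures $T-o(T)$ target pulls must pay $\Omega(N^*)$, even though the contexts are fixed in advance.

\subsection{Black-box Attack}\label{sec:black}

The black-box attacker is given $L,S,R,\delta$ and an initial level $a_0\in[\alpha,1/2]$. It takes $a_0=\alpha$ if it knows $\alpha$, and $a_0=1/2$ otherwise. It does not use $T$, $\gamma$, $\lambda$ or any coefficient vector.

The attacker learns from active rounds only. For each arm $j$, let $\tau_j^0(t)=\{s\in\cA(t):I_s^0=j\}$ and $N_j^0(t)=|\tau_j^0(t)|$, and set
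\begin{gather*}
U_{t,j}=L^2\bI+\sum_{s\in\tau_j^0(t-1)}x_sx_s^T,\qquad
\hat\theta^0_{t,j}=U_{t,j}^{-1}\sum_{s\in\tau_j^0(t-1)}r_sx_s,\\
c_{t,j}=\omega^0(N_j^0(t-1))\,\|x_t\|_{U_{t,j}^{-1}},\qquad
\omega^0(n)=B+R\sqrt{2\log(K/\delta)+d\log(1+n/d)}.
\end{gather*}
Let $\operatorname{clip}$ denote projection onto $[0,B]$. If $I_t=K$, the attacker does nothing and sets $a_t=a_{t-1}$. If $I_t\ne K$, it computes
\begin{gather*}
I_t^\dagger\in\arg\min_{j\ne K}\bigl(\ip{x_t}{\hat\theta^0_{t,j}}-c_{t,j}\bigr),\\
u_t=\operatorname{clip}\bigl(\ip{x_t}{\hat\theta^0_{t,K}}+c_{t,K}\bigr),\qquad
v_t=\operatorname{clip}\bigl(\ip{x_t}{\hat\theta^0_{t,I_t^\dagger}}-c_{t,I_t^\dagger}\bigr).
\end{gather*}
If $u_t\le v_t$, it sets $a_t=a_{t-1}$ and $q_t=0$. Otherwise it sets
\begin{equation}\label{eq:q}
a_t=\min\Bigl\{a_{t-1},\frac{u_t-v_t}{2u_t}\Bigr\},\qquad
q_t=\frac{a_tu_t}{u_t-v_t}\in[a_t,\tfrac12].
\end{equation}
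It then plays $I_t^0=I_t^\dagger$ with probability $q_t$, and $I_t^0=K$ with probability $1-q_t$.

We now explain the design. As in \cite{ll2021}, the mixture is meant to give each non-target arm the mean reward $(1-a_t)\mu_t$. There are three differences. First, the estimates use no importance weights, which saves a factor $1/\alpha$ in the confidence widths. This is possible because, with the choice~\eqref{eq:q}, the uncertainty about an arm affects the mixture only in proportion to the probability of playing it. Second, discarding inactive rounds keeps $T$ out of the widths. Third, the level $a_t$ drops only when the confidence intervals certify that the margin at the current context is smaller than assumed.

For the analysis, write the reward in an active round as
\begin{equation}\label{eq:decomp}
r_t=\mu_t-g_t+h_t+\eta_t,\qquad
g_t=a_t\mu_t,\qquad
h_t=\ip{x_t}{\theta_{I_t^0}}-(1-a_t)\mu_t.
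\end{equation}
Here $g_t\in[0,B]$ is the intended reduction and $h_t\in[-B,B]$ is the imitation error. Let $\xi_t=\E[h_t\mid\cG_t]$ be its bias. Define also
\begin{gather*}
\ell(n)=\log(e+\kappa n/d),\qquad
f(n)=d\,\ell(n)\bigl(P+R^2d\,\ell(n)\bigr),\qquad
F(n)=Kf(n/K),\\
\Gamma=B^2\log(2/\delta),\qquad
J=1+2\log(a_0/\alpha).
\end{gather*}
The next three lemmas hold under Assumption~\ref{asp}, for all $T$ at once, on an event $\cE$ of probability at least $1-3\delta$. This event is defined in Appendix~\ref{app:bias}.

We begin on the attacker's side.

\begin{lemma}\label{lem:bias}
On $\cE$, we have $a_t\ge\alpha$ for all $t$, and
\[
\sum_{t\in\cA(T)}\xi_t^2\le64F(N(T))+2\Gamma.
\]
\end{lemma}

We next turn to the agent's side. For an active round $t$ and a real sequence $y$ indexed by the active rounds, let
\[
\Pi_t[y]=x_t^TV_{t,I_t}^{-1}\sum_{s\in\tau_{I_t}(t-1)}y_sx_s,\qquad
w_t=\|x_t\|_{V_{t,I_t}^{-1}},\qquad
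\nu_t=\frac1{1+w_t^2}.
\]
Thus $\Pi_t[y]$ is the prediction that the agent would make for its selected arm if the past rewards were $y$.

\begin{lemma}\label{lem:transfer}
On $\cE$,
\[
\sum_{t\in\cA(T)}\nu_t\,\Pi_t[h]^2\le514F(N(T))+20\Gamma.
\]
\end{lemma}

Lemma~\ref{lem:transfer} shows that the attacker's errors pass into the agent's predictions with only a constant-factor loss in the sum of squares. The analysis in \cite{ll2021} bounds each prediction separately by the Cauchy--Schwarz inequality. After summing over arms and rounds, that step loses a factor of order $Kd\log T$.

In an active round the selected arm has an index at least as large as the target's. So the agent has failed to learn the reduction $g_t$, or the reduction is offset by the bonus and the imitation error. A perceptron-type argument limits how often this can happen, even though the level $a_t$ changes over time.

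\begin{lemma}\label{lem:count}
On $\cE$,
\[
\Delta^2N(T)\le\alpha^2\sum_{t\in\cA(T)}\mu_t^2\le J\bigl(4244F(N(T))+160\Gamma\bigr).
\]
\end{lemma}

Lemmas~\ref{lem:bias}--\ref{lem:count} are proved in Appendices~\ref{app:bias}--\ref{app:count}. The right side in Lemma~\ref{lem:count} is polylogarithmic in $N(T)$ and does not otherwise depend on $T$. Solving the inequality (Appendix~\ref{app:upper}) gives our main result.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{asp}, run the black-box attack with $a_0\in[\alpha,1/2]$ against LinUCB with any $\lambda>0$. With probability at least $1-3\delta$, simultaneously for all $T$,
\[
|\cC(T)|\le N(T)\le\Bigl(1+2\log\frac{a_0}{\alpha}\Bigr)
\max\Bigl\{2^{22}N^*,\ \frac{320B^2\log(2/\delta)}{(\alpha\gamma)^2}\Bigr\}.
\]
\end{theorem}

With high probability, then, the attacker intervenes finitely many times, and the agent pulls the target in all but finitely many rounds. The first factor equals $1$ when $\alpha$ is known, and it is at most $2\log(1/\alpha)$ when $a_0=1/2$. We have not optimized the numerical constants.

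Suppose that $KdR^2\ge B^2$ or $\delta\ge e^{-Kd}$. Since $\Delta^2N^*\ge Kd\,(B^2+R^2\log(K/\delta))$, either condition gives $\Gamma\le2\Delta^2N^*$. The maximum in Theorem~\ref{thm:upper} is then its first term, and the two theorems combine as follows.

\begin{corollary}\label{cor}
Assume the hypotheses of Theorem~\ref{thm:lower}, and that $KdR^2\ge B^2$ or $\delta\ge e^{-Kd}$. On every instance with these parameters, the black-box attack with $a_0=\alpha$ achieves
\[
\max\{N(T),|\cC(T)|\}\le2^{22}N^*
\]
with probability at least $1-3\delta$. On the instance of Section~\ref{sec:white}, every white-box attack has
\[
\max\{N(T),|\cC(T)|\}\ge2^{-18}N^*
\]
with probability at least $1-\delta$.
\end{corollary}

\begin{remark}[Vanishing failure probability]
Take $\delta=1/T$ and fix the other parameters. Then $N^*=\Theta(\log T\log\log T)$ and $\Gamma=O(\log T)$, and the condition on $T$ in Theorem~\ref{thm:lower} holds for large $T$. Under~\eqref{eq:regime}, the optimal cost is therefore $\Theta(\log T\log\log T)$. The bound of \cite{ll2021} is of order $\log^3T$ in this regime as well.
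\end{remark}

\begin{remark}[Larger radii]\label{rem:radius}
Suppose that, up to time $T$, the radius of arm $i$ lies between $\omega(N_i(t-1))$ and $\omega(N_i(t-1))+\rho$. Then Theorem~\ref{thm:upper} holds up to time $T$ with $P$ replaced by $P+\rho^2$; see the end of Appendix~\ref{app:count}. For the radius $\omega(t)$, we may take $\rho^2=R^2d\log(1+L^2T/(\lambda d))$, and the cost is $O(\log T\log\log T)$.
\end{remark}

\section{Conclusion}

We have determined the worst-case cost of action poisoning against LinUCB up to a universal constant, in the parameter range of Corollary~\ref{cor}. At a fixed confidence level this cost does not grow with the horizon, and knowing the coefficient vectors does not reduce its order. It remains open whether the factor $\log(1/\alpha)$ is necessary when $\alpha$ is unknown. Our proofs use the form of the LinUCB index, and we leave open the optimal cost against randomized agents such as linear Thompson sampling.

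\appendix

\section{Auxiliary Results}\label{app:aux}

Let $X_1,X_2,\ldots\in\mathbb R^d$ have norm at most $L$, and let $\lambda'>0$. Put $W_t=\lambda'\bI+\sum_{s\le t}X_sX_s^T$, and let $n_t$ be the number of nonzero vectors among $X_1,\dots,X_t$. The rank-one determinant formula and the arithmetic--geometric mean inequality give
\begin{equation}\label{eq:logdet}
\sum_{s\le t}\log\bigl(1+\|X_s\|_{W_{s-1}^{-1}}^2\bigr)=\log\det(W_t/\lambda')\le d\log\Bigl(1+\frac{n_tL^2}{\lambda'd}\Bigr).
\end{equation}
Since $W_t\succeq\lambda'\bI$, we also have, for all $x$ and $\theta$,
\begin{equation}\label{eq:shrink}
\Bigl|x^TW_t^{-1}\sum_{s\le t}\ip{X_s}{\theta}X_s-\ip{x}{\theta}\Bigr|
=\lambda'|x^TW_t^{-1}\theta|\le\sqrt{\lambda'}\,\|\theta\|_2\|x\|_{W_t^{-1}}.
\end{equation}

\begin{fact}[{\cite[Theorem 1]{aps2011}}]\label{fact:sn}
Let $(\mathcal F_t)$ be a filtration. Suppose that $X_t$ is $\mathcal F_{t-1}$-measurable, and that $\eta_t$ is $\mathcal F_t$-measurable and $R'$-subgaussian given $\mathcal F_{t-1}$. With probability at least $1-\delta'$, for all $t$,
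\[
\Bigl\|\sum_{s\le t}\eta_sX_s\Bigr\|_{W_t^{-1}}\le R'\sqrt{2\log(1/\delta')+\log\det(W_t/\lambda')}.
\]
\end{fact}

We always apply Fact~\ref{fact:sn} with $\mathcal F_{t-1}=\sigma(\cG_t,I_t^0)$ and $\delta'=\delta/K$, once for each arm. We take $X_t=x_t$ in the rounds that enter the regression for that arm, and $X_t=0$ otherwise.

The second fact is a rearrangement of \cite[Theorem~1]{zk2013}. We include its short proof.

\begin{fact}\label{fact:ridge}
For real $y_1,\dots,y_n$, let $\hat y_s=X_s^TW_{s-1}^{-1}\sum_{k<s}y_kX_k$ and $\chi_s=\|X_s\|^2_{W_{s-1}^{-1}}$. Then
\[
\max_\theta\Bigl\{\sum_{s\le n}\bigl(2y_s\ip{X_s}{\theta}-\ip{X_s}{\theta}^2\bigr)-\lambda'\|\theta\|_2^2\Bigr\}
=\sum_{s\le n}\frac{y_s^2\chi_s+2y_s\hat y_s-\hat y_s^2}{1+\chi_s}.
\]
\end{fact}

\begin{proof}
The maximum equals $\Phi_n=\|\sum_{s\le n}y_sX_s\|^2_{W_n^{-1}}$, and $\Phi_0=0$. By the Sherman--Morrison formula,
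\[
\Phi_s-\Phi_{s-1}=2y_s\hat y_s+y_s^2\chi_s-\frac{(\hat y_s+y_s\chi_s)^2}{1+\chi_s}
=\frac{y_s^2\chi_s+2y_s\hat y_s-\hat y_s^2}{1+\chi_s}.\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:geom}}\label{app:geom}

The vector $\vartheta=(\vartheta_0,\dots,\vartheta_{d-1})$ satisfies the normal equations
\begin{equation}\label{eq:normal}
\sum_s\bigl(y_s-\ip{x_s}{\vartheta}\bigr)x_s=4\vartheta.
\end{equation}
Call $j\ge1$ \emph{used} if $\sigma_j>0$. For a used $j$, both vectors $\be_0\pm\sigma_j\be_j$ belong to $\cD_k$, so~\eqref{eq:quiet} gives
\begin{equation}\label{eq:slope}
\sigma_j|\vartheta_j|\le\Delta-\vartheta_0.
\end{equation}

We claim that $\vartheta_0\ge-5\Delta$. Suppose not. Choose $\varepsilon_j\in\{\pm1\}$ with $\varepsilon_j\vartheta_j=|\vartheta_j|$, and let
\[
\psi=\be_0-\sum_{j\text{ used}}\frac{\varepsilon_j}{\sigma_j}\be_j.
\]
Every $x_s$ has the form $\be_0+\pi\varepsilon_j\sigma_j\be_j$ with $j$ used. Because the scales are powers of two, either $\pi=1$ or $-1\le\pi\le1/2$. We have $\ip{x_s}{\psi}=1-\pi$, which vanishes in the first case. In the second case it is positive, and~\eqref{eq:slope} gives
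\[
\ip{x_s}{\vartheta}=\vartheta_0+\pi\sigma_j|\vartheta_j|\le\frac{\vartheta_0+\Delta}{2}<-2\Delta\le y_s.
\]
So the left side of~\eqref{eq:normal} has nonnegative inner product with $\psi$. On the right side, $4\ip{\vartheta}{\psi}\le4\vartheta_0<0$. This contradiction proves the claim.

Part (i) is trivial if $j$ is not used. For a used $j$, average~\eqref{eq:quiet} over $x^\pm=\be_0\pm\sigma_j\be_j$. The claim and the triangle inequality give
\[
6\Delta\ge\frac\beta4\bigl(\|x^+\|_{V^{-1}}+\|x^-\|_{V^{-1}}\bigr)
\ge\frac{\beta\sigma_j}{2}\|\be_j\|_{V^{-1}}\ge\frac{\beta\sigma_j}{2\sqrt{V_{jj}}}.
\]
The last step uses $1\le\|\be_j\|_V\|\be_j\|_{V^{-1}}$. This proves (i).

Coordinate $0$ of~\eqref{eq:normal} reads $\sum_sy_s=\sum_s\ip{x_s}{\vartheta}+4\vartheta_0$. Here $\ip{x_s}{\vartheta}\le\Delta$ by~\eqref{eq:quiet}, and $\vartheta_0\le\Delta$ by~\eqref{eq:slope}. This proves (ii).\qed

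\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Under~\eqref{eq:regime}, we have $\kappa=1$, $P=B^2+R^2\log(K/\delta)$ and $Y\ge2^{20}$. Hence
\[
m\ge5,\qquad \Lambda/5\le m\le0.37\Lambda,\qquad 4^m\le\sqrt Y\le2^{-10}Y.
\]
Since $|\cD_m|\le2dm$, we get $8(m+1)|\cD_m|\le3d\Lambda^2$. The condition on $T$ and the bound $\lfloor z\rfloor\ge z/2$ for $z\ge1$ then give
\begin{equation}\label{eq:Q}
\frac Q4\ge\frac{T}{3d\Lambda^2},\qquad
Q\ge25\Bigl(N^*+\frac{\omega(T)^2}{\Delta^2}\Bigr)\ge\Bigl(4\sqrt{N^*}+\frac{3\omega(T)}{\Delta}\Bigr)^2.
\end{equation}

Let $y_s=\ip{x_s}{\theta_{I_s^0}}-\gamma\in\{-2\Delta,0,2\Delta\}$, so that $r_s=\ip{x_s}{\theta_K}+y_s+\eta_s$. Put $\vartheta_{t,i}=V_{t,i}^{-1}\sum_{s\in\tau_i(t-1)}y_sx_s$. Apply Fact~\ref{fact:sn} with $R'=R/2$, together with~\eqref{eq:logdet}, \eqref{eq:shrink} and $\sqrt\lambda\|\theta_K\|_2=2\gamma\le B/2$. With probability at least $1-\delta$, for all $t$ and $i$,
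\begin{equation}\label{eq:half}
\bigl|\ip{x_t}{\hat\theta_{t,i}}-\gamma-\ip{x_t}{\vartheta_{t,i}}\bigr|
\le\tfrac12\,\omega(N_i(t-1))\,\|x_t\|_{V_{t,i}^{-1}}.
\end{equation}
The rest of the argument is deterministic on this event. We may assume $N(T)<T/(3d\Lambda^2)$ and $|\cC(T)|\le N^*$, since otherwise the conclusion holds.

\medskip\noindent\textbf{Step 1: one checkpoint per stage.}
Call a cycle \emph{quiet} if the agent selects only the target during it. By~\eqref{eq:Q}, fewer than $Q/4$ cycles are not quiet. So the first half of stage $k$ contains at least $Q/4$ quiet cycles, and the second half contains at least one. Fix a quiet cycle in the second half and call it checkpoint $k$.

In every round $t$ of checkpoint $k$, we have $V_{t,K}\succeq(Q/4)x_tx_t^T$, and hence $\|x_t\|_{V_{t,K}^{-1}}\le2/\sqrt Q$. A round with $I_s=K$ has $y_s\ne0$ only if it is attacked. Also $\sum_{s\in\tau_K(t-1)}(x_t^TV_{t,K}^{-1}x_s)^2\le\|x_t\|^2_{V_{t,K}^{-1}}$. By the Cauchy--Schwarz inequality,
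\[
|\ip{x_t}{\vartheta_{t,K}}|\le2\Delta\sqrt{N^*}\,\|x_t\|_{V_{t,K}^{-1}}.
\]
Combining this with~\eqref{eq:half} and~\eqref{eq:Q},
\[
p_{t,K}\le\gamma+\Bigl(2\Delta\sqrt{N^*}+\tfrac32\omega(T)\Bigr)\frac2{\sqrt Q}\le\gamma+\Delta.
\]

Now fix $i\ne K$. Its data do not change during checkpoint $k$, and all of its past contexts lie in $\cD_k$. Every element of $\cD_k$ appears during the checkpoint, and $p_{t,i}\le p_{t,K}$ each time. By~\eqref{eq:half}, the data of arm $i$ satisfy~\eqref{eq:quiet} with $\beta=\omega(n)$, where $n$ is the number of pulls of arm $i$ before the checkpoint. So Lemma~\ref{lem:geom} applies at every checkpoint.

\medskip\noindent\textbf{Step 2: the radius after stage $0$.}
Let $n$ be the number of pulls of arm $i$ before checkpoint $0$. For $j\in\mathcal J_0$, let $n_j$ of them have context $\be_0\pm\be_j$. Lemma~\ref{lem:geom}(i) gives $4+n_j\ge\omega(n)^2/(144\Delta^2)$. Since $\omega(n)^2\ge B^2\ge2^{20}\Delta^2$, it follows that $n_j\ge\omega(n)^2/(256\Delta^2)$. Summing over $\mathcal J_0$,
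\[
\frac nd\ge\frac{\omega(n)^2}{2^{10}\Delta^2}\ge\frac{P+R^2d\log(1+n/d)}{2^{10}\Delta^2}.
\]
This gives first $n/d\ge2^{10}$, and then $n/d\ge2^{-10}Y\ge\sqrt Y$. Thus $\log(1+n/d)\ge\Lambda/2$. From checkpoint $0$ on, the radius of arm $i$ is therefore at least $\beta_*$, where
\[
\beta_*^2=P+R^2d\Lambda/2\ge Y\Delta^2.
\]

\medskip\noindent\textbf{Step 3: summing over scales.}
For $j\in\mathcal J_1$ and $1\le l\le m$, let $n_{j,l}$ count the pulls of arm $i$ at the contexts $\be_0\pm2^{l-m}\be_j$ before checkpoint $m$. At checkpoint $k\ge1$, we have $\sigma_j^2=4^{k-m}$ and $V_{jj}\le4+\sum_{l\le k}4^{l-m}n_{j,l}$. Lemma~\ref{lem:geom}(i) gives
\[
\sum_{l\le k}4^{l-k}n_{j,l}\ge\frac{\beta_*^2}{144\Delta^2}-4^{m-k+1}\ge\frac{\beta_*^2}{256\Delta^2},
\]
because $4^{m-k+1}\le4^m\le2^{-10}\beta_*^2/\Delta^2$. Summing over $k=1,\dots,m$ yields $\frac43\sum_ln_{j,l}\ge m\beta_*^2/(256\Delta^2)$. Now sum over $j\in\mathcal J_1$. The number $\bar n$ of pulls of arm $i$ before checkpoint $m$ satisfies
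\[
\bar n\ge\frac{dm\beta_*^2}{2^{10}\Delta^2}\ge\frac{N^*}{10240K}\ge8.
\]

\medskip\noindent\textbf{Step 4: from pulls to cost.}
Let $2\le i\le K-1$, and suppose that $n'$ of these $\bar n$ pulls were attacked. An unattacked pull has $y_s=2\Delta$, and an attacked one has $y_s\ge-2\Delta$. Lemma~\ref{lem:geom}(ii) at checkpoint $m$ gives $2\bar n-4n'\le\bar n+4$. Hence $n'\ge(\bar n-4)/4\ge\bar n/8$. There are $K-2\ge K/3$ such arms, so
\[
|\cC(T)|\ge\frac{N^*}{3\cdot8\cdot10240}\ge2^{-18}N^*.
\]
This completes the proof.\qed

\section{Proof of Lemma~\ref{lem:bias}}\label{app:bias}

We first record some properties of $F$ and define $\cE$. Both are used in the later appendices as well.

The functions $\log z$ and $\log^2z$ are increasing and concave for $z\ge e$. So $f$ and $F$ are positive, increasing and concave on $[0,\infty)$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
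\sum_{j=1}^Kf(n_j)\le F(N)\qquad\text{whenever }n_j\ge0\text{ and }\sum_jn_j\le N.
\end{equation}
Both $\omega(n)^2$ and $\omega^0(n)^2$ are at most $4(P+R^2d\,\ell(n))$. Hence
\begin{equation}\label{eq:fbounds}
\max\{\omega(n),\omega^0(n)\}^2\,d\,\ell(n)\le4f(n),\qquad
B^2d\,\ell(n)\le f(n),\qquad
K\lambda S^2\le F(n).
\end{equation}

For active $t$, put
\[
Z_t=\min\{2c_{t,I_t^0},B\}^2,\qquad \zeta_t=h_t-\xi_t,\qquad z_t=\Pi_t[h].
\]
Let $\cE$ be the event that the following hold for all arms $i$ and all $t$ and $T$:
\begin{align}
\Bigl\|\sum_{s\in\tau_i(t-1)}\eta_sx_s\Bigr\|_{V_{t,i}^{-1}}&\le\omega(N_i(t-1))-\sqrt\lambda S,\label{eq:E1}\\
|\ip{x_t}{\hat\theta^0_{t,i}-\theta_i}|&\le c_{t,i},\label{eq:E2}\\
\sum_{t\in\cA(T)}\E[Z_t\mid\cG_t]&\le2\sum_{t\in\cA(T)}Z_t+2\Gamma,\label{eq:E3}\\
2\sum_{t\in\cA(T)}\nu_tz_t\zeta_t&\le\frac14\sum_{t\in\cA(T)}\nu_tz_t^2+2\Gamma.\label{eq:E4}
\end{align}
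By Fact~\ref{fact:sn}, \eqref{eq:logdet} and~\eqref{eq:shrink}, each of~\eqref{eq:E1} and~\eqref{eq:E2} fails with probability at most $\delta$.

For the other two, note that whether round $t$ is active is $\cG_t$-measurable, and so are $\nu_t$ and $z_t$. Since $e^{-z}\le1-z/2$ on $[0,1]$, we have
\[
\E\Bigl[\exp\Bigl(\frac{\E[Z_t\mid\cG_t]}{2B^2}-\frac{Z_t}{B^2}\Bigr)\Bigm|\cG_t\Bigr]\le1.
\]
Given $\cG_t$, the variable $\zeta_t$ has mean zero and lies in an interval of length $B$. Hoeffding's lemma gives
\[
\E\Bigl[\exp\Bigl(\frac{\nu_tz_t\zeta_t}{B^2}-\frac{\nu_t^2z_t^2}{8B^2}\Bigr)\Bigm|\cG_t\Bigr]\le1.
\]
In each case, the product of these exponentials over $t\in\cA(T)$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, it ever exceeds $2/\delta$ with probability at most $\delta/2$. Taking logarithms and using $\nu_t\le1$ gives~\eqref{eq:E3} and~\eqref{eq:E4}. Thus $\mathbb P(\cE)\ge1-3\delta$.

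We now prove the lemma. Work on $\cE$, fix an active round $t$, and write $\mu_t^\dagger=\ip{x_t}{\theta_{I_t^\dagger}}$. All mean rewards lie in $[0,B]$, so~\eqref{eq:E2} implies
\begin{equation}\label{eq:uv}
0\le u_t-\mu_t\le\min\{2c_{t,K},B\},\qquad
0\le\mu_t^\dagger-v_t\le\min\{2c_{t,I_t^\dagger},B\}.
\end{equation}
The choice of $I_t^\dagger$ and Assumption~\ref{asp} give
\[
v_t\le\min_{j\ne K}\ip{x_t}{\theta_j}\le(1-2\alpha)\mu_t\le(1-2\alpha)u_t.
\]
Hence $u_t>v_t$ and $(u_t-v_t)/(2u_t)\ge\alpha$. By induction, $a_t\ge\alpha$ for all $t$.

By definition, $\xi_t=a_t\mu_t-q_t(\mu_t-\mu_t^\dagger)$. Subtracting $a_tu_t-q_t(u_t-v_t)=0$ gives
\[
\xi_t=(q_t-a_t)(u_t-\mu_t)+q_t(\mu_t^\dagger-v_t).
\]
Since $0\le q_t-a_t\le1/2\le1-q_t$, the bounds~\eqref{eq:uv} show that $0\le\xi_t\le\E[\sqrt{Z_t}\mid\cG_t]$. Therefore $\xi_t^2\le\E[Z_t\mid\cG_t]$.

Finally, $\|x_t\|^2_{U_{t,j}^{-1}}\le1$, and $z\le2\log(1+z)$ on $[0,1]$. By~\eqref{eq:logdet}, \eqref{eq:fbounds} and~\eqref{eq:jensen},
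\[
\sum_{t\in\cA(T)}Z_t\le\sum_{j=1}^K8\,\omega^0(N_j^0(T))^2\,d\,\ell(N_j^0(T))\le32F(N(T)),
\]
where we used $\sum_jN_j^0(T)=N(T)$. The lemma now follows from~\eqref{eq:E3}.\qed

\section{Proof of Lemma~\ref{lem:transfer}}\label{app:transfer}

Fix $T$ and abbreviate $F=F(N(T))$. Since $\nu_tw_t^2\le\log(1+w_t^2)$, inequality~\eqref{eq:logdet} gives $\sum_{t\in\tau_i(T)}\nu_tw_t^2\le d\,\ell(N_i(T))$ for each $i\ne K$. By~\eqref{eq:fbounds} and~\eqref{eq:jensen},
\begin{equation}\label{eq:widths}
B^2\sum_{t\in\cA(T)}\nu_tw_t^2\le F,\qquad
\sum_{t\in\cA(T)}\omega(N_{I_t}(t-1))^2\,\nu_tw_t^2\le4F.
\end{equation}
Apply Fact~\ref{fact:ridge} to the data of each non-target arm, and add the results. For every $n\le T$, every $\theta$, and every sequence with $|y_t|\le B$, we obtain
\begin{equation}\label{eq:master}
\sum_{t\in\cA(n)}\bigl(2y_t\ip{x_t}{\theta}-\ip{x_t}{\theta}^2\bigr)-K\lambda\|\theta\|_2^2
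\le F+\sum_{t\in\cA(n)}\nu_t\bigl(2y_t\Pi_t[y]-\Pi_t[y]^2\bigr).
\end{equation}
This inequality is deterministic, so $y$ and $\theta$ may depend on the whole trajectory.

Take $y=h$, $\theta=0$ and $n=T$, and let $H=\sum_{t\in\cA(T)}\nu_tz_t^2$. Then
\[
H\le F+2\sum_{t\in\cA(T)}\nu_tz_t\xi_t+2\sum_{t\in\cA(T)}\nu_tz_t\zeta_t.
\]
For the first sum we use $2\nu_tz_t\xi_t\le\nu_tz_t^2/4+4\xi_t^2$, and for the second we use~\eqref{eq:E4}. This gives
\[
H\le F+\frac H2+4\sum_{t\in\cA(T)}\xi_t^2+2\Gamma.
\]
By Lemma~\ref{lem:bias}, $H\le2F+8(64F+2\Gamma)+4\Gamma=514F+20\Gamma$.\qed

\section{Proof of Lemma~\ref{lem:count}}\label{app:count}

Work on $\cE$, fix $T$ with $N(T)\ge1$, and again write $F=F(N(T))$.

\medskip\noindent\textbf{Step 1: what an active round implies.}
Rounds with $I_t=K$ are never attacked. So~\eqref{eq:E1} and~\eqref{eq:shrink} give $p_{t,K}\ge\mu_t$ for all $t$. Let $t$ be active, and put $\omega_t=\omega(N_{I_t}(t-1))$. The same two inequalities give $\Pi_t[\mu]+\Pi_t[\eta]\le\mu_t+\omega_tw_t$. By~\eqref{eq:decomp} and the linearity of $\Pi_t$,
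\[
\mu_t\le p_{t,K}\le p_{t,I_t}=\Pi_t[r]+\omega_tw_t\le\mu_t-\Pi_t[g]+z_t+2\omega_tw_t.
\]
Thus
\begin{equation}\label{eq:b}
\Pi_t[g]\le b_t:=z_t+2\omega_tw_t.
\end{equation}
Since $b_t^2\le2z_t^2+8\omega_t^2w_t^2$, Lemma~\ref{lem:transfer} and~\eqref{eq:widths} give
\begin{equation}\label{eq:G}
\sum_{t\in\cA(T)}\nu_tb_t^2\le G:=1060F+40\Gamma.
\end{equation}

\medskip\noindent\textbf{Step 2: comparison with a multiple of $\theta_K$.}
Let
\[
M_n=\sum_{t\in\cA(n)}\mu_t^2,\qquad A=\max_{n\le T}a_n^2M_n>0.
\]
For $n\le T$, apply~\eqref{eq:master} with $y=g$ and $\theta=a_n\theta_K$. Since $a_t\ge a_n$ for $t\le n$, the left side is
\[
\sum_{t\in\cA(n)}(2a_ta_n-a_n^2)\mu_t^2-K\lambda a_n^2\|\theta_K\|_2^2\ge a_n^2M_n-F,
\]
where we used~\eqref{eq:fbounds}. Since $g_t\ge0$, inequality~\eqref{eq:b} shows that the right side is at most $F+2\sum_{t\in\cA(n)}\nu_tg_tb_t$. Apply the Cauchy--Schwarz inequality and~\eqref{eq:G}, and maximize over $n$. This yields
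\begin{equation}\label{eq:A}
A\le2F+2\Bigl(G\sum_{t\in\cA(T)}g_t^2\Bigr)^{1/2}.
\end{equation}

\medskip\noindent\textbf{Step 3: the effect of changing the level.}
For active $t$, we have $g_t^2=a_t^2(M_t-M_{t-1})$ and $a_t^2\le\min\{a_0^2,A/M_t\}$. Lemma~\ref{lem:bias} gives $a_T\ge\alpha$, so $M_T\le A/\alpha^2$. The function $z\mapsto\min\{a_0^2,A/z\}$ is nonincreasing, and therefore
\[
\sum_{t\in\cA(T)}g_t^2\le\int_0^{A/\alpha^2}\min\Bigl\{a_0^2,\frac Az\Bigr\}\,dz
=A\Bigl(1+\log\frac{a_0^2}{\alpha^2}\Bigr)=JA.
\]
Substituting into~\eqref{eq:A} gives $A\le2F+2\sqrt{JGA}\le2F+A/2+2JG$. As $J\ge1$ and $\mu_t\ge\gamma$, we conclude that
\[
\Delta^2N(T)\le\alpha^2M_T\le A\le4F+4JG\le J(4244F+160\Gamma).
\]
This proves the lemma.\qed

\medskip
For Remark~\ref{rem:radius}, note that a larger radius preserves $p_{t,K}\ge\mu_t$, and that~\eqref{eq:b} holds with $\omega_t+\rho/2$ in place of $\omega_t$. Moreover,
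\[
(\omega(n)+\rho/2)^2\le4\bigl(P+\rho^2+R^2d\,\ell(n)\bigr).
\]
So~\eqref{eq:G} remains valid once $P$ is replaced by $P+\rho^2$ throughout. No other step uses the agent's selection rule.

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Only active rounds are attacked, so $|\cC(T)|\le N(T)$. It remains to solve the inequality of Lemma~\ref{lem:count} on $\cE$.

Since $a_0\le1/2$ and $Y\ge B^2/\Delta^2\ge\alpha^{-2}$, we have $J\le\log\bigl(e/(4\alpha^2)\bigr)\le\Lambda$. Let $N_0=2^{22}JN^*$. Using $\Lambda\ge1$,
\[
\frac{\kappa N_0}{Kd}=2^{22}J\Lambda\,\frac{\kappa(P+R^2d\Lambda)}{\Delta^2}\le2^{22}\Lambda^3Y.
\]
It follows that
\[
\ell(N_0/K)\le22\log2+3\log\Lambda+\Lambda\le20\Lambda,
\]
and so $F(N_0)\le400\Delta^2N^*$. Because $4244\cdot400<2^{21}$, we get $4244JF(N_0)\le\Delta^2N_0/2$.

The function $F$ is concave with $F(0)>0$, so $F(n)/n$ is nonincreasing. Hence $4244JF(n)\le\Delta^2n/2$ for all $n\ge N_0$. If $N(T)\ge N_0$, Lemma~\ref{lem:count} now gives
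\[
\Delta^2N(T)\le\tfrac12\Delta^2N(T)+160J\Gamma.
\]
In every case, then, $N(T)\le\max\{N_0,\,320J\Gamma/\Delta^2\}$. This holds for all $T$ on $\cE$, which has probability at least $1-3\delta$.\qed

\end{document}
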